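\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\floatstyle{ruled}
\newfloat{protocol}{htbp}{lop}
\floatname{protocol}{Protocol}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\chk}{\stackrel{?}{=}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\adj}{adj}

\title{Polylogarithmic and constant round certificates\\
for the rank profile matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear communication certificate of Dumas, Lucas and Pernet for the rank
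profile matrix of an $m\times n$ matrix of rank $r$ takes $\Theta(r)$ rounds.
We give certificates with far fewer rounds, over fields of any characteristic
whose size is at least a fixed polynomial in $m+n$. The first one needs
$O(\log^4 r)$ rounds, and $O(\log^4 r)$ field elements besides the result. The
Verifier performs one matrix-vector product and $O(m+n)$ further operations.
The Prover performs one Gaussian elimination, of cost $O(mnr^{\omega-2})$ with
$\omega>2$, and Las Vegas work of lower order. The second one has a constant
number of rounds, $O(r)$ communication and the same Verifier cost, for a Las
Vegas overhead of $O((m+n)r+r^{\omega+\varepsilon})$, with any fixed
$\varepsilon>0$. A deterministic constant round variant has overhead
$O((m+n)r+r^{2+\varepsilon})$ and communication $O(r^{1+\varepsilon})$. As an
application, we certify the rank and the determinant of an $n\times n$ matrix
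with $O(\log^4 n)$ field elements in total and overhead $o(n^\omega)$.
\end{abstract}

\section{Introduction}

In an \emph{interactive certificate}~\cite{DK14}, a Prover commits to the
result of a computation. A Verifier then sends her random challenges and checks
her responses, at a much lower cost than that of the computation. A
\emph{round} is one challenge with its response. The \emph{communication} is
the number of field elements sent in both directions, input and result
excluded. Costs are counted in field operations. A certificate is
\emph{perfectly complete} if an honest Prover is always accepted. Its
\emph{soundness error} bounds the probability of accepting a wrong result,
whatever the computing power of the Prover.

Let $A$ be an $m\times n$ matrix of rank $r$ over a field $\F$, and let $\mu(A)$
be the cost of its product by a vector. The \emph{rank profile matrix} $\R_A$
has $r$ ones, the \emph{pivots}, in distinct rows and columns, and zeros
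elsewhere. It is determined by the condition that its leading submatrices have
the same ranks as those of $A$~\cite{DPS17}. One Gaussian elimination finds the
list of pivots in $O(mnr^{\omega-2})$ operations~\cite{DPS13}. Here
$2<\omega\le3$ is any exponent such that two $n\times n$ matrices can be
multiplied in $O(n^\omega)$ operations. What the Prover spends beyond this
elimination is her \emph{overhead}.

Dumas, Lucas and Pernet~\cite{DLP17} certify $\R_A$ with $O(m+n)$
communication, in $\Theta(r)$ rounds. Their journal version with
Kaltofen~\cite{DKLP20} reaches a constant number of rounds for the row and
column rank profiles, but not for $\R_A$. For the determinant, linear
communication is known with $\Theta(n)$ rounds from an
elimination~\cite{DLP17}, and with constantly many rounds from a characteristic
polynomial~\cite{DKTV16}. Table~\ref{tab:old} lists these bounds.

Generic protocols offer other trade-offs. Polylogarithmic communication is what
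one expects from the protocol of Goldwasser, Kalai and
Rothblum~\cite{GKR08,DKVZ17} applied to processor-efficient parallel
algorithms~\cite{KP91,KP92,Eb91}. The Prover must then run the parallel
algorithm, which is slower than elimination by logarithmic factors. The constant
round protocols of~\cite{RRR16} apply to small-space computations, and it is
observed in~\cite{DKLP20} that they are not known to preserve the Prover's
complexity. Generic batch verification~\cite{RRR16,BGHK25} multiplies the
communication by a factor that grows with the batch.

We first give a certificate for $\R_A$ in which both the rounds and the
communication are polylogarithmic, while the overhead stays of lower order than
the bound for the elimination (Theorem~\ref{th:polylog}). The Verifier uses one
product by $A$ instead of four. If the overhead must be $O((m+n)r)$, the same
construction gives $\wt O(r^{(\omega-2)/(\omega-1)})$ rounds and communication,
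which is at most $\wt O(\sqrt r)$. We then give two constant round certificates
for $\R_A$. One has $O(r)$ communication (Theorem~\ref{th:const}). The other has
a deterministic Prover and nearly quadratic overhead (Theorem~\ref{th:det}).
Table~\ref{tab:new} summarizes the results.

\begin{table}[htbp]\centering\small
\begin{tabular}{llllll}
\toprule
Problem & Source & Rounds & Comm. & Verifier & Prover\\
\midrule
$\R_A$ & \cite{DLP17} & none & $O(r(m+n))$ & $\mu(A)+O(r(m+n))$ & elimination\\
$\R_A$ & \cite{DLP17,DKLP20} & $\Theta(r)$ & $O(m+n)$ & $4\mu(A)+O(m+n)$ & elimination\\
Row, col.\ profile & \cite{DKLP20} & $O(1)$ & $O(m+n)$ & $O(\mu(A)+m+n)$ & elimination\\
Determinant & \cite{DLP17} & $\Theta(n)$ & $O(n)$ & $\mu(A)+O(n)$ & elimination\\
Determinant & \cite{DKTV16} & $O(1)$ & $O(n)$ & $\mu(A)+O(n)$ & char.\ polynomial\\
\bottomrule
\end{tabular}
\caption{Earlier dedicated certificates.}\label{tab:old}
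\end{table}

\begin{table}[htbp]\centering\small
\begin{tabular}{llllll}
\toprule
Problem & Result & Rounds & Comm. & Verifier & Overhead\\
\midrule
$\R_A$ & Th.~\ref{th:polylog} & $O(\log^4r)$ & $O(\log^4r)$ & $\mu(A)+O(m+n)$
 & $O((m+n)r)+o(r^\omega)$\\
$\R_A$ & Th.~\ref{th:const} & $O(1)$ & $O(r)$ & $\mu(A)+O(m+n)$
 & $O((m+n)r+r^{\omega+\varepsilon})$\\
$\R_A$ & Th.~\ref{th:det} & $O(1)$ & $O(r^{1+\varepsilon})$
 & $\mu(A)+O(m+n+r^{1+\varepsilon})$ & $O((m+n)r+r^{2+\varepsilon})$\\
Rank, det. & Cor.~\ref{cor:det} & $O(\log^4n)$ & $O(\log^4n)$ & $\mu(A)+\wt O(n)$
 & $o(n^\omega)$\\
\bottomrule
\end{tabular}
\caption{New certificates, over fields of at least polynomial size, for any
fixed $\varepsilon>0$. The overheads are expected costs, except in
Theorem~\ref{th:det}.}\label{tab:new}
\end{table}

These gains have a price. The Prover of~\cite{DLP17} is deterministic, whereas
ours is Las Vegas in Theorems~\ref{th:polylog} and~\ref{th:const}. Small fields
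must be extended (Remark~\ref{rem:small}). We do not obtain constantly many
rounds, linear communication and overhead $O(mnr^{\omega-2})$ all at once,
unless a matrix multiplication with exponent below $\omega$ is available. Our
bounds are asymptotic, and we have not implemented the protocols.

The certificate of~\cite{DLP17} follows the elimination pivot by pivot. We
instead express the inverses of the triangular factors by a short program of
batched matrix products, and verify that program. Three observations make this
efficient.
\begin{enumerate}
\item The Prover need not run the expensive top part of the program. She can
apply each of its matrices to a vector using the factors she already holds.
Only small diagonal blocks go through a parallel algorithm.
\item A whole batch of matrix powers can be checked in constantly many rounds
at the price of a few vectors, once the exponent is split into small factors.
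\item A $q$-analogue of Newton's identities for Toeplitz matrices gives one
short inversion program for every characteristic.
\end{enumerate}
The remaining tools are known. We use the sum-check protocol~\cite{LFKN92}, the
backward traversal of~\cite{GKR08}, Thaler's sum-check for matrix
products~\cite{Th13}, and large radices to save rounds, as in~\cite{CH19}. Our
inversion program follows the plan of Kaltofen and Pan~\cite{KP91}, who combine
ideas of Wiedemann~\cite{Wi86} and Csanky~\cite{Cs76}; they treat small
characteristic by other means in~\cite{KP92}. Obtaining an LU decomposition from
independent inversions goes back to Pan~\cite{Pa87}.

Challenges are public and drawn uniformly from a finite set $S\subseteq\F$. We
call a square matrix \emph{generic} if all its leading principal minors are
nonzero. It then factors uniquely as $LU$, with $L$ unit lower triangular and
$U$ upper triangular. The entrywise product is written $\circ$, the all-ones
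vector is $\one$, and $\wt O$ hides logarithmic factors. In complexity bounds,
$r$ stands for $\max(r,2)$.

\section{Sum-check certificate toolbox}

\subsection{Arrays and claims}

Fix a \emph{radix} $\beta\ge2$ and identify the digits $0,\dots,\beta-1$ with
the elements of a set $\Omega\subset\F$. An \emph{array} with $s$ digits is a
map $X:\Omega^s\to\F$. Its \emph{extension} $\wt X$ is the polynomial of degree
less than $\beta$ in each variable that agrees with $X$ on $\Omega^s$. For
$\rho\in\F^s$, let $\ell(\rho)\in\F^{\beta^s}$ be the vector of the values at
$\rho$ of the Lagrange basis of $\Omega^s$. It is a tensor product of $s$
vectors and is computed in $O(\beta^s+s\beta^2)$ operations. In bounds we take
$s\ge1$.

A \emph{view} of $X$ splits its digits into three ordered groups, possibly
empty, of batch, row and column digits. It presents $X$ as a batch $(X_j)$ of
$N$ matrices of size $b_1\times b_2$. A \emph{claim} on $X$ is an equality
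\begin{equation}\label{eq:claim}
\sum_j w_j\,u^TX_jv=c,
\end{equation}
where the Verifier knows $w,u,v$ and $c$. For
$(w,u,v)=(\ell(\tau),\ell(\rho),\ell(\sigma))$ it reads
$\wt X(\tau,\rho,\sigma)=c$. This is a \emph{point claim}, and it has the
form~\eqref{eq:claim} in every view.

The Prover does not have to store $X$. We write $\gamma(X)$ for a bound on her
cost to multiply all the $X_j$ by a given vector, on either side, in each view
in which $X$ is used. We always take $\gamma(X)\ge N(b_1+b_2)$. A stored array
has $\gamma(X)=O(\beta^s)$.

A protocol \emph{reduces} some statements to new ones, with error $\epsilon$,
if two conditions hold. If the old statements are true and the Prover is honest,
the Verifier does not reject and the new ones are true. If an old statement is
false, then, except with probability $\epsilon$, he rejects or a new one is
false.

The sum-check protocol~\cite{LFKN92} applies to a polynomial $f$ in $s$
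variables, of degree at most $D$ in each. It reduces $\sum_{x\in\Omega^s}f(x)=c$
to $f(\rho)=c'$, for a random $\rho\in S^s$, with error $sD/|S|$. In each of its
$s$ rounds the Prover sends $D+1$ values of the univariate polynomial obtained by
summing over the later variables, and the Verifier spends $O(D^2)$ operations.
If $f$ is a product of at most three extensions of stored arrays, the Prover
spends $O(\beta^{s+1})$ operations in all. Indeed, in each round she
extrapolates every line of the tables from $\beta$ to $3\beta$ points, and each
challenge divides the size of the tables by $\beta$.

\begin{lemma}\label{lem:merge}
Any $T$ claims on $X$ in a common view reduce to one point claim, with $O(s)$
rounds, $O(s\beta)$ communication and error $O((T+s\beta)/|S|)$. The Prover
spends $O(T\beta\gamma(X))$ operations. The Verifier spends $O(s\beta^2)$ for
each point claim and $O(N+b_1+b_2+s\beta^2)$ for each other claim.
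\end{lemma}

\begin{proof}
The Verifier draws $\alpha$ and adds up the claims $(w_t,u_t,v_t,c_t)$ with
weights $\alpha^t$. If one is false, so is the sum, except with probability
$T/|S|$. The parties run a sum-check on
\[
\sum_t\alpha^t\,\wt w_t(j)\,\wt u_t(i)\,\wt v_t(h)\,\wt X(j,i,h),
\]
treating the column digits $h$ last. The Prover sends the value of $\wt X$ at
the final point $(\tau,\rho,\sigma)$, and this is the new claim. The Verifier
evaluates the other factors himself and checks the last equation. For a point
claim these factors are products of $s$ one-digit inner products.

For the rounds on $(j,i)$ the Prover needs only the tables $(X_jv_t)_j$. For the
rounds on $h$ she needs only $\sum_j\ell(\tau)_j\,\ell(\rho)^TX_j$. She thus
applies $X$ to $T+1$ vectors.
\end{proof}

\subsection{Matrix programs}

A \emph{program} is a sequence of arrays. Each is an \emph{input}, or a
\emph{public} array known to the Verifier, or the result of an
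\emph{instruction} applied to earlier arrays. A constant number of arrays are
marked as \emph{outputs}. The two basic instructions are the \emph{sum} $aX+X'$,
with $a\in\F$, and the \emph{product} $(X_jX'_j)_j$, taken in any compatible
views of $X$ and $X'$.

Since the views are free, products cover transposition and entrywise
multiplication. With public vectors, they can select a value of a digit, sum
over it, or replicate an array along new digits. With the identity of order
$\beta$, they pass from a matrix with $\beta$ diagonal blocks to the batch of
these blocks, and back.

\begin{lemma}\label{lem:instr}
A point claim on a sum or a product reduces to one point claim on each operand,
with $O(s)$ rounds, $O(s\beta)$ communication and error $O(s\beta/|S|)$, if the
arrays have at most $s$ digits. The Verifier spends $O(s\beta^2)$ operations and
the Prover $O(\beta(\gamma(X)+\gamma(X')))$.
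\end{lemma}

\begin{proof}
For a sum, the Prover sends the two values and the Verifier checks their
combination. The extension of a product at $(\tau,\rho,\sigma)$ is
$\sum_{j,l}\ell(\tau)_j\,\wt X(j,\rho,l)\,\wt X'(j,l,\sigma)$. The parties run a
sum-check on $(j,l)$, after which the Prover sends the values of $\wt X$ and
$\wt X'$. Her tables are $(\ell(\rho)^TX_j)_j$ and $(X'_j\ell(\sigma))_j$.
\end{proof}

\begin{protocol}
\begin{enumerate}
\item For each output, the Verifier draws a point and records the claim that the
extension of the output vanishes there.
\item The arrays that carry claims are visited from last to first. The claims on
the current array are merged by Lemma~\ref{lem:merge}. Then:
\begin{itemize}
\item for the result of an instruction, the claim is reduced to claims on the
operands;
\item for a public array, the Verifier tests the claim himself;
\item for an input, the claim is kept.
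\end{itemize}
\end{enumerate}
\caption{Vanishing of the outputs of a program}\label{pr:prog}
\end{protocol}

\begin{proposition}\label{prop:prog}
Consider a program with $\Lambda$ basic instructions, on arrays with at most $s$
digits. Protocol~\ref{pr:prog} reduces the statement that all outputs are zero
to one point claim per input. It has $O(\Lambda s)$ rounds, $O(\Lambda s\beta)$
communication and error $O(\Lambda s\beta/|S|)$. The Verifier spends
$O(\Lambda s\beta^2)$ operations and evaluates the extension of each public
array once. The Prover spends $O(\beta\sum\gamma(X))$, where $X$ ranges over the
outputs and over the operands of all instructions, with multiplicity.
\end{proposition}

\begin{proof}
With an honest Prover and zero outputs, all claims are true. If an output is
nonzero, its claim is false except with probability $s\beta/|S|$, by the
Schwartz--Zippel lemma. From then on, unless some reduction errs, the Verifier
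rejects or a false claim remains, and at the end it must be on an input. Each
instruction creates two claims, and we charge to it the cost of merging them.
\end{proof}

The next two subsections add two instructions, used only in the constant round
certificates. The costs and errors of their reductions add to those of
Proposition~\ref{prop:prog}.

\subsection{Batches of powers}

The \emph{power} instruction maps a batch $(X_j)$ of $N$ matrices of order $b$
to the batch $(X_j^a)_{j,\,0\le a<\beta}$. A point claim on the result has the
form $\sum_j\ell(\tau)_j\,u^T\varphi(X_j)v=c$, where
$\varphi=\sum_{a<\beta}\varphi_ax^a$ is a polynomial known to the Verifier.

Sending the Krylov vectors would cost $N\beta b$ field elements.
Protocol~\ref{pr:pow} first folds the batch into a single matrix, as in the batch
evaluation protocol of~\cite{Wil16}. This is cheap because $\varphi$ has small
degree. It then applies a resolvent test in the spirit of~\cite{DKTV16}. We write
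$X(\tau')=\sum_j\ell(\tau')_jX_j$.

\begin{protocol}
\centering
\begin{tabular}{lcl}
Prover & & Verifier\\
\midrule
\multicolumn{3}{c}{Sum-check on
$\tau'\mapsto\big(\ell(\tau)^T\ell(\tau')\big)\,u^T\varphi(X(\tau'))v$,
ending at $\tau'$ with value $c'$}\\[2pt]
$Y=X(\tau')$, $f_a=u^TY^av$ for $a<\beta$, & & \\
$w=Y^\beta v$ & $\xrightarrow{f,\,w}$ &
$\big(\ell(\tau)^T\ell(\tau')\big)\sum_a\varphi_af_a\chk c'$\\
 & $\xleftarrow{\ \lambda\ }$ & draw $\lambda$\\
$z=\sum_{a<\beta}\lambda^aY^av$ & $\xrightarrow{\ z\ }$ &
$u^Tz\chk\sum_af_a\lambda^a$\\
 & $\xleftarrow{\ \xi\ }$ & draw $\xi$, set $y=(\xi^i)_{0\le i<b}$\\
$c''=y^TYz$ & $\xrightarrow{\ c''\ }$ &
$y^Tz-\lambda c''\chk y^T(v-\lambda^\beta w)$\\[2pt]
\multicolumn{3}{c}{Lemma~\ref{lem:merge} on the claim
$\sum_j\ell(\tau')_j\,y^TX_jz=c''$}
\end{tabular}
\caption{Batch of powers}\label{pr:pow}
\end{protocol}

\begin{lemma}\label{lem:pow}
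Protocol~\ref{pr:pow} reduces a point claim on the powers to a point claim on
$X$, with $O(s)$ rounds, $O(b+s\beta^2)$ communication and error
$O((b+s\beta^2)/|S|)$. The Verifier spends $O(N+b+s\beta^4)$ operations. A Prover
who stores $X$ spends $O(\beta^2Nb^2)$.
\end{lemma}

\begin{proof}
An honest Prover passes, since $(I-\lambda Y)z=v-\lambda^\beta w$.

Suppose the claim is false. The summand has degree at most $\beta(\beta-1)$ in
each variable, so $c'$ is wrong except with probability $s\beta^2/|S|$. If the
first check passes, some $f_a$ is then wrong. Consider
\[
p(x)=u^T\adj(I-xY)(v-x^\beta w)-\det(I-xY)\sum_{a<\beta}f_ax^a .
\]
Modulo $x^\beta$, the series $p(x)/\det(I-xY)$ equals
$\sum_a(u^TY^av-f_a)x^a$. Hence $p$ is nonzero, of degree less than $b+\beta$,
and it is fixed before $\lambda$ is drawn. If the second check passes and
$(I-\lambda Y)z=v-\lambda^\beta w$, then $p(\lambda)=0$. So this vector equation
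fails, except with probability $(b+\beta)/|S|$. Its projection on $y$ then fails,
except with probability $b/|S|$. The third check now forces $c''\ne y^TYz$.

In a sum-check round with $N'$ matrices left, the Prover treats at most $\beta^2$
evaluation points and $N'/\beta$ values of the later digits. For each pair she
combines $\beta$ matrices and applies Horner's rule to $v$, in $O(\beta b^2)$
operations. The numbers $N'$ decrease geometrically from $N$. The other bounds
are read off the protocol.
\end{proof}

\subsection{Batches of inverses}

The \emph{inverse} instruction maps a batch $(X_j)$ of $N$ matrices of order $b$
to $Y=(X_j^{-1})$. We set $Y_j=0$ when $X_j$ is singular, and require
completeness only when no $X_j$ is singular. The reduction includes the
nonsingularity test of~\cite{DK14}.

\begin{lemma}\label{lem:inv}
A point claim on $Y$ reduces to a point claim on $X$, with $O(s)$ rounds,
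$O(Nb+s\beta)$ communication and error $O((N+b+s\beta)/|S|)$. The Verifier spends
$O(N(N+b+s\beta^2))$ operations and the Prover $O(N\beta\gamma(X)+\gamma(Y))$.
\end{lemma}

\begin{proof}
Let the claim be $\sum_jw_ju^TY_jv=c$. The Verifier draws $\xi$ and sets
$v'=(\xi^i)_{0\le i<b}$. The Prover sends all $z_j=Y_jv$ and $z'_j=Y_jv'$, and he
checks $\sum_jw_ju^Tz_j=c$. He draws $\xi'$ and sets $y=(\xi'^{\,i})_{0\le i<b}$.
The $2N$ claims $y^TX_jz_j=y^Tv$ and $y^TX_jz'_j=y^Tv'$ are merged by
Lemma~\ref{lem:merge}.

If some $X_j$ is singular, $v'$ is outside its image except with probability
$b/|S|$, and then $X_jz'_j\ne v'$. If none is singular, the claim is false and
the check passes, then $X_jz_j\ne v$ for some $j$. In both cases the inequality
survives the projection on $y$, except with probability $b/|S|$.
\end{proof}

\section{Short programs for the LU decomposition}\label{sec:programs}

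A program may depend on \emph{advice}. This consists of field elements sent by
the Prover in her first message, which serve as constants or define public
arrays. In this section we show that suitable advice makes our programs correct.
We never have to check the advice, beyond the existence of the public arrays,
because Section~\ref{sec:rpm} tests the results of the programs.

Matrices here have order $b=\beta^d$, and indices start at $0$. Let $Z$ be the
shift $e_i\mapsto e_{i+1}$ (with $Ze_{b-1}=0$), let $J$ be the reversal matrix,
and put
\[
D_x=\Diag(1,x,\dots,x^{b-1}),\qquad
K(X,v)=\begin{bmatrix}v&Xv&\cdots&X^{b-1}v\end{bmatrix}.
\]
Then $K(Z,v)$ is the lower triangular Toeplitz matrix with first column $v$. For
a strictly lower triangular $\Theta$ we have
$K(\Theta,e_0)\one=(I-\Theta)^{-1}e_0$.

\subsection{Krylov matrices and scalar inverses}\label{sec:macros}

A batch of $N$ Krylov matrices $K(X,v)$ is computed in $d$ stages. Stage $i$
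starts from $X_i=X^{\beta^i}$ and from the matrix $K_i$ of the first $\beta^i$
columns. It forms the powers $X_i^a$ for $a<\beta$, then
$K_{i+1}=[\,X_i^aK_i\,]_{a<\beta}$ and $X_{i+1}=X_i^{\beta-1}X_i$. This takes
$O(d)$ instructions and $O(d\beta Nb^\omega)$ operations. For $\beta=2$ the
powers are just $I$ and $X_i$, so basic instructions suffice.

A batch $\delta$ of $N$ nonzero scalars can be inverted in two ways. In the
\emph{direct} way, the Prover gives the $N$ inverses as advice. The \emph{short}
way, for $\beta=2$, is a form of Montgomery's simultaneous
inversion~\cite{Mo87}. Start from $(x,y)=(\delta,\one)$. For each digit in turn,
let $x'$ be $x$ with that digit flipped, and replace $(x,y)$ by
$(x\circ x',y\circ x')$. The relation $x=\delta\circ y$ is preserved, and at the
end every entry of $x$ equals $\pi=\prod_j\delta_j$. The inverses are thus the
entries of $\pi^{-1}y$. This takes $O(1+\log N)$ instructions and one element of
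advice, $\pi^{-1}$.

\subsection{Matrix inverse in any characteristic}

Newton's identities divide by $1,\dots,b$. For a Toeplitz matrix with
geometrically scaled columns, the next lemma replaces traces by two corner
entries, and these divisors by $q^i-1$.

\begin{lemma}\label{lem:qnewton}
Let $b\ge2$, and let $T$ satisfy $T_{i+1,j+1}=qT_{i,j}$ for $0\le i,j<b-1$. Put
\[
g(x)=\det(I-xT),\qquad a(x)=\sum_{i\ge0}(T^i)_{0,0}\,x^i,\qquad
c(x)=\sum_{i\ge0}(T^i)_{b-1,b-1}\,x^i .
\]
Then $g(x)a(x)=g(qx)c(qx)$. Let $\bar g,\bar a,\bar c$ be the vectors of the first
$b$ coefficients of these series. If $q^i\neq1$ for $0<i<b$, then
\begin{equation}\label{eq:g}
\bar g=K(\Theta,e_0)\one,\qquad
\Theta=\Delta\big(K(Z,\bar a)-I-D_q(K(Z,\bar c)-I)\big),
\end{equation}
where $\Delta=\Diag\big(0,(q-1)^{-1},\dots,(q^{b-1}-1)^{-1}\big)$.
\end{lemma}

\begin{proof}
Let $T'$ be the leading principal submatrix of order $b-1$, and put
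$h(x)=\det(I-xT')$. The trailing principal submatrix of order $b-1$ is $qT'$.
Cramer's rule for $(I-xT)^{-1}$ gives $g(x)a(x)=h(qx)$ and $g(x)c(x)=h(x)$, which
proves the identity.

Modulo $x^b$ it reads $K(Z,\bar a)\bar g=D_qK(Z,\bar c)\bar g$. Therefore
$\Theta\bar g=\Delta(D_q-I)\bar g=\bar g-e_0$. Finally $\Theta$ is strictly lower
triangular, because $a(0)=c(0)=1$.
\end{proof}

The program $\textsc{Inv}(X)$, for $b\ge2$, takes a \emph{seed}
$(t,\theta,q)\in\F^3$ as advice. Put $v=(\theta^i)_{0\le i<b}$ and $e=e_{b-1}$.
\begin{enumerate}
\item $Y=X D_t$, \ $K_1=K(Y,v)$, \ $K_2=K(Y^T,v)$, \ $H=K_2^TYK_1$, \ $T=HJD_q$.
\item $\bar a=K(T,e_0)^Te_0$, \ $\bar c=K(T,e)^Te$, and $\bar g$ is given
by~\eqref{eq:g}.
\item $y=K(T,e)J\bar g$, \ $\delta=e^TTy$, \ $w=\delta^{-1}K_2JD_qy$.
\item $K_3=K(Y^T,w)$, \ $B=K_3^TYK_1J$, \ $B'=K\big(Z,K(I-B,e_0)\one\big)$.
Return $D_tK_1JB'K_3^T$.
\end{enumerate}
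It consists of a constant number of Krylov matrices and basic instructions, and
one scalar inversion. It applies unchanged to a batch. We call $q$
\emph{admissible} if $q\ne0$ and $q^i\ne1$ for $0<i<b$.

\begin{lemma}\label{lem:Inv}
Let $q$ be admissible. Then $\delta\neq0$ if and only if $\det H\ne0$, and in
this case $\textsc{Inv}(X)=X^{-1}$. If $X$ is generic, $\det H$ is a nonzero
polynomial in $(t,\theta)$ of total degree at most $2b^3$.
\end{lemma}

\begin{proof}
We have $H_{i,j}=v^TY^{i+j+1}v$. So $H$ is a Hankel matrix, $HJ$ is Toeplitz, and
Lemma~\ref{lem:qnewton} applies to $T$. Then $y=\sum_{i<b}g_{b-1-i}T^ie$, and the
Cayley--Hamilton theorem gives $Ty=-g_be$. Thus $\delta=-g_b=\pm\det T$, which
vanishes exactly when $\det H$ does.

Assume $\delta\ne0$. Then $z=\delta^{-1}JD_qy$ solves $Hz=e$. As $H$ is symmetric
and $w=K_2z$, we get $w^TYK_1=z^TH=e^T$. In other words, $w^TY^iv=0$ for $0<i<b$
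and $w^TY^bv=1$. Since $B_{i,j}=w^TY^{b+i-j}v$, the matrix $B$ is unit lower
triangular and Toeplitz. So is its inverse, which therefore equals $B'$. From
$B=K_3^TYK_1J$ we obtain $Y^{-1}=K_1JB'K_3^T$, and $X^{-1}=D_tY^{-1}$.

Now let $X$ be generic, and let $t,\theta$ be indeterminates. The coefficient of
$x^{b-i}$ in $\det(xI-XD_t)$ is
\[
\pm\sum_{|\mathcal I|=i}\det(X_{\mathcal I,\mathcal I})\,
t^{\sum_{a\in\mathcal I}a}.
\]
Its valuation in $t$ is exactly $i(i-1)/2$, because only
$\mathcal I=\{0,\dots,i-1\}$ reaches this exponent. The Newton polygon thus has
$b$ distinct slopes, and $Y$ has distinct nonzero eigenvalues $\lambda_i$ in an
algebraic closure of $\F((t))$. Write $Y=\sum_i\lambda_i\,p_i\,p_i'^T$ with dual
bases of right and left eigenvectors. The Vandermonde factorization of $H$ gives
\[
\det H=\prod_{i<j}(\lambda_i-\lambda_j)^2\,\prod_i\lambda_i\,(v^Tp_i)(p_i'^Tv).
\]
Each of $v^Tp_i$ and $p_i'^Tv$ is a nonzero polynomial in $\theta$, so
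$\det H\ne0$. The entry $H_{i,j}$ has degree at most $(b-1)(i+j+3)$. Hence
$\det H$ has degree at most $(b-1)b(b+2)\le2b^3$.
\end{proof}

\subsection{Parallel block elimination}

Split the indices into $\beta$ consecutive blocks of equal size. Let $E_a$ be the
diagonal projector on block $a$, and let $\Pi_a=E_0+\dots+E_{a-1}$, with
$\Pi_0=0$. For a generic $X$, the matrices $\Pi_aX\Pi_a+I-\Pi_a$ are generic.
Define
\begin{equation}\label{eq:step}
Y_a=\Pi_a(\Pi_aX\Pi_a+I-\Pi_a)^{-1},\quad
W'=I-\sum_aE_aXY_a,\quad V'=I-\sum_aY_aXE_a .
\end{equation}

\begin{lemma}\label{lem:step}
Let $X=LU$ be generic, and let $\bar L,\bar U$ be the block diagonal parts of $L$
and $U$. Then $Y_a=U^{-1}\Pi_aL^{-1}$, $W'=\bar LL^{-1}$ and $V'=U^{-1}\bar U$.
In particular $W'XV'=\bar L\bar U$.
\end{lemma}

\begin{proof}
Taking a leading principal submatrix commutes with the LU decomposition and with
the inversion of triangular matrices. This gives $Y_a$. Then
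$V'E_a=U^{-1}(I-\Pi_a)UE_a=U^{-1}E_aUE_a$, and likewise
$E_aW'=E_aL(I-\Pi_a)L^{-1}=E_aLE_aL^{-1}$. Sum over $a$.
\end{proof}

The program $\textsc{Par}(X)$ returns $(L^{-1},U^{-1})$ for every matrix of a
batch of generic matrices. For order $1$ it is a scalar inversion. Otherwise it
evaluates~\eqref{eq:step}, with one call to \textsc{Inv} on a batch $\beta$ times
larger. It then calls itself once, on the batch of all diagonal blocks of
$W'XV'$. This yields $\bar L^{-1}$ and $\bar U^{-1}$, and it returns
$(\bar L^{-1}W',\,V'\bar U^{-1})$.

\begin{proposition}\label{prop:par}
Let $X$ be one generic matrix of order $b=\beta^d$, with $d\ge1$.
\begin{enumerate}
\item $\textsc{Par}(X)$ has $O(d^2)$ instructions, on arrays with $O(d)$ digits.
\item Given a suitable seed, a Prover who stores $X$ can compute all the arrays
and the remaining advice, and perform all the associated reductions, in
$O(d\beta^3b^\omega)$ operations.
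\item One seed serves for all calls to \textsc{Inv}. The unsuitable seeds are
roots of a nonzero polynomial of degree at most $5\beta b^3$, and the Prover
detects them within the same time bound.
\item Apart from inverses given as advice, the public arrays depend only on the
seed. There are $O(1)$ of them for each dimension $\beta^i\le b$, and the
extension of each is evaluated in $O(\beta^i+d\beta^2)$ operations.
\end{enumerate}
\end{proposition}

\begin{proof}
At depth $i<d$, the program \textsc{Inv} receives $N_i=\beta^{i+1}$ matrices of
order $b_i=b/\beta^i$. By Section~\ref{sec:macros}, this depth has $O(d)$
instructions, which cost $O(d\beta N_ib_i^\omega)$ to evaluate. Their arrays have
size $O(\beta N_ib_i^2)$. By Proposition~\ref{prop:prog} and
Lemma~\ref{lem:pow}, the reductions cost $O(d\beta^2N_ib_i^2)$. Both bounds
decrease geometrically with $i$. The last scalar inversion costs $O(db)$.

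As long as the earlier inversions succeed, the matrices passed to \textsc{Inv}
are generic and do not depend on the seed. The product of their polynomials
$\det H$ has degree at most $\sum_i2N_ib_i^3\le4\beta b^3$. The inadmissible $q$
are the roots of $q\prod_{0<i<b}(q^i-1)$, of degree at most $b^2$. With an
admissible $q$, a failure shows up as $\delta=0$.

The public arrays are $I$, $J$, $Z$, $D_t$, $D_q$, $\Delta$, $v$, $\one$, unit
vectors, and the batches $(E_a)$ and $(\Pi_a)$. All but the last have a number of
nonzero entries linear in their dimension. For $(\Pi_a)$, use suffix sums of the
Lagrange vector of the digit $a$.
\end{proof}

\section{Interactive certificates for the rank profile matrix}\label{sec:rpm}

\subsection{Reduction to a program}

The Prover commits to a list of pivots $(i_1,j_1),\dots,(i_r,j_r)$, in an order
of her choice, in distinct rows and columns. Let $P$ be the $r\times m$ matrix
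with rows $e_{i_p}^T$, let $Q$ be the $n\times r$ matrix with columns $e_{j_p}$,
and put $M=PAQ$. The commitment states that $\R_A=P^TQ^T$. The following
criterion adapts the sufficient condition in~\cite[Lemma~2]{DLP17}.

\begin{lemma}\label{lem:crit}
Let $W,V\in\F^{r\times r}$, and put $\cL=AQV$ and $\cU=WPA$. Suppose that
\begin{enumerate}
\item[(a)] $WMV=I$;
\item[(b)] $A=\cL\,\cU$;
\item[(c)] $\cL_{i,p}=0$ for $i<i_p$, and $\cU_{p,j}=0$ for $j<j_p$.
\end{enumerate}
Then $\R_A=P^TQ^T$.
\end{lemma}

\begin{proof}
By (a), $P\cL=MV$ is nonsingular. By (c), it becomes triangular when its rows and
columns are both sorted by $i_p$. Hence $\cL_{i_p,p}\ne0$ for all $p$. In $I_m$,
replace column $i_p$ by column $p$ of $\cL$, for every $p$. The result
$\widehat L$ is nonsingular and lower triangular, and $\widehat LP^T=\cL$. In the
same way $\cU=Q^T\widehat U$, with $\widehat U$ nonsingular and upper triangular.
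By (b), $A=\widehat LP^TQ^T\widehat U$. So the leading submatrices of $A$ and of
$P^TQ^T$ have the same ranks.
\end{proof}

The honest Prover obtains such matrices from her elimination. By~\cite[\S3,
Theorem~1, and \S5]{DPS13} (see also~\cite{DPS17}), it computes in
$O(mnr^{\omega-2})$ operations a decomposition
\[
A=P_0\begin{bmatrix}L\\L'\end{bmatrix}\begin{bmatrix}U&U'\end{bmatrix}Q_0 .
\]
Here $P_0,Q_0$ are permutations, and $L$ and $U$ are nonsingular of order $r$,
respectively unit lower and upper triangular. Moreover
$P_0\left[\begin{smallmatrix}L&0\\L'&I\end{smallmatrix}\right]P_0^T$ is lower
triangular and
$Q_0^T\left[\begin{smallmatrix}U&U'\\0&I\end{smallmatrix}\right]Q_0$ is upper
triangular. She takes for $P^T$ the first $r$ columns of $P_0$, and for $Q^T$ the
first $r$ rows of $Q_0$. Then $M=LU$ is generic. With $W=L^{-1}$ and $V=U^{-1}$,
the matrices $\cL$ and $\cU$ are her permuted factors
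$P_0\left[\begin{smallmatrix}L\\L'\end{smallmatrix}\right]$ and
$[\,U\ U'\,]Q_0$, and (a)--(c) hold.

We may assume that $r$ is a positive power of $\beta$. Otherwise both parties
replace $A$ by $\Diag(A,I)$ and append the new diagonal positions to the list,
since $\R_{\Diag(A,I)}=\Diag(\R_A,I)$. For our radices this multiplies $r$ and
$m+n$ by a bounded factor.

A \emph{factoring program} has input $M$ and computes two arrays $W$ and $V$. For
generic $M=LU$ and suitable advice, they must equal $L^{-1}$ and $U^{-1}$.
Protocol~\ref{pr:rpm} turns any such program into a certificate.

\begin{protocol}
\begin{enumerate}
\item The Prover sends the pivots and the advice. The Verifier checks that the
pivots lie in distinct rows and columns of $A$, and that $q$, if present, is
admissible.
\item He draws $\xi,\eta$ and sets $u=(\xi^{i-1})_{1\le i\le m}$ and
$v=(\eta^{j-1})_{1\le j\le n}$. Define $G\in\F^{r\times m}$ and
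$G'\in\F^{n\times r}$ by $G_{p,i}=u_i$ for $i<i_p$ and $G'_{j,p}=v_j$ for
$j<j_p$, all other entries being zero.
\item They run Protocol~\ref{pr:prog} on the factoring program, extended to have
the six inputs
\[
M,\quad GAQ,\quad PAG',\quad u^TAQ,\quad PAv,\quad u^TAv
\]
and the four outputs
\[
WMV-I,\quad I\circ\big((GAQ)V\big),\quad I\circ\big(W(PAG')\big),\quad
u^TAv-(u^TAQ)VW(PAv).
\]
\item The six remaining claims have the form $x_i^TAy_i=c_i$. The Prover sends
$C=(x_i^TAy_j)_{i,j\le6}$. The Verifier checks $C_{i,i}\chk c_i$, draws
$a,a'\in S^6$, and checks
$\big(\sum_ia_ix_i\big)^TA\big(\sum_ja'_jy_j\big)\chk a^TCa'$.
\end{enumerate}
\caption{Rank profile matrix}\label{pr:rpm}
\end{protocol}

\begin{proposition}\label{prop:rpm}
Protocol~\ref{pr:rpm} is perfectly complete. Its soundness error exceeds the
error of Step~3 by at most $(m+n+2)/|S|$. Besides the advice and the costs due to
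the factoring program, it takes $O(\log_\beta r)$ rounds and
$O(\beta\log_\beta r)$ communication. The Verifier spends one product by $A$ and
$O(m+n+\beta^2\log_\beta r)$ further operations, and the overhead is
$O((m+n)r+\beta r^2)$.
\end{proposition}

\begin{proof}
The diagonal entries of the second and third outputs are
$\sum_{i<i_p}\cL_{i,p}\xi^{i-1}$ and $\sum_{j<j_p}\cU_{p,j}\eta^{j-1}$. The fourth
output is $u^T(A-\cL\cU)v$. If the Prover is honest, all four outputs are thus
zero, and she is accepted.

If the commitment is wrong, note that $W$ and $V$ are determined by $A$ and
Step~1, whatever the advice. By Lemma~\ref{lem:crit}, one of (a)--(c) fails.
Hence some output is a nonzero polynomial in $(\xi,\eta)$ of degree at most
$m+n$, and it vanishes with probability at most $(m+n)/|S|$. If it does not
vanish and Step~3 does not err, the Verifier rejects or some $c_i$ is wrong. In
the latter case $C$ must be wrong to pass the diagonal test. The last check,
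which is Freivalds' test~\cite{Fr79}, then passes with probability at most
$2/|S|$.

Each $x_i$ is $u$, $P^T\ell(\rho)$ or $G^T\ell(\rho)$ for some $\rho$. The
Verifier computes it in $O(m)$ operations from $\ell(\rho)$, with suffix sums in
the last case. The $y_j$ are similar.

The Prover computes $G\cL$ and $\cU G'$ by prefix sums, as well as $u^T\cL$ and
$\cU v$, in $O((m+n)r)$ operations. The inputs then equal $LU$, $(G\cL)U$,
$L(\cU G')$, $(u^T\cL)U$, $L(\cU v)$ and $(u^T\cL)(\cU v)$. She applies $W$ and
$V$ by triangular solves. The operands of the entrywise products are $I$, $G\cL$
and $\cU G'$, which she stores. So every array added in Step~3 has
$\gamma=O(r^2)$. Finally she obtains $C$ from $A=\cL\cU$ in $O((m+n)r)$
operations.
\end{proof}

\subsection{Polylogarithmic communication certificate}

Using \textsc{Par} on all of $M$ would cost the Prover more than her elimination.
We use it only on about $\kappa$ diagonal blocks, and join these by ordinary block
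elimination.

Take $\beta=2$, and let $b$ be the largest power of two not exceeding $r/\kappa$.
For $X$ of order $b$, the program $\textsc{Seq}(X)$ is $\textsc{Par}(X)$ with short
scalar inversions. For larger $X$, with quadrants $X_{00},X_{01},X_{10},X_{11}$,
it computes
\begin{gather*}
(W_0,V_0)=\textsc{Seq}(X_{00}),\qquad L_{10}=X_{10}V_0,\qquad U_{01}=W_0X_{01},\\
(W_1,V_1)=\textsc{Seq}(X_{11}-L_{10}U_{01}),\\
W=\begin{bmatrix}W_0&0\\-W_1L_{10}W_0&W_1\end{bmatrix},\qquad
V=\begin{bmatrix}V_0&-V_0U_{01}V_1\\0&V_1\end{bmatrix},
\end{gather*}
and returns $(W,V)$. Quadrants are extracted and assembled by ordinary matrix
products with the public matrices
$F_0=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$,
$F_1=\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]$ and their transposes.

\begin{theorem}\label{th:polylog}
There is a constant $c$ such that the following holds whenever
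$|S|\ge c\min(m,n)^4$. For any $\kappa=\kappa(r)$ with $1\le\kappa\le r^{2/3}$,
Protocol~\ref{pr:rpm} with the program \textsc{Seq} certifies $\R_A$. It is
perfectly complete, with soundness error $O((m+n)/|S|)$. The number of rounds and
the communication are $O(\kappa\log^3r)$. The Verifier spends one product by $A$
and $O(m+n)$ further operations. The expected overhead is
\[
O\!\left((m+n)r+\frac{r^\omega\log r}{\kappa^{\omega-1}}\right).
\]
\end{theorem}

\begin{proof}
Let $M=LU$. By induction, with suitable advice, each call receives
$L_{\mathcal I}U_{\mathcal I}$, where $L_{\mathcal I}$ and $U_{\mathcal I}$ are the
diagonal blocks of $L$ and $U$ on an interval $\mathcal I$. It returns their
inverses, and $L_{10},U_{01}$ are their off-diagonal quadrants. So \textsc{Seq} is
a factoring program.

The recursion has fewer than $2\kappa$ leaves. By Proposition~\ref{prop:par}, it
has $O(\kappa\log^2r)$ basic instructions, on arrays with $O(\log r)$ digits. The
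advice has $O(\kappa\log r)$ elements. All calls share the same seed and the same
public arrays, so the Verifier evaluates the latter in $O(r)$ operations in all.
As $\kappa\log^3r=O(r)$, Propositions~\ref{prop:prog} and~\ref{prop:rpm} give the
soundness error, the rounds, the communication and the Verifier's cost.

The Prover computes none of the arrays of an internal node $\mathcal I$. Each of
them is a sum of $O(1)$ products of $O(1)$ factors. Every factor is some $F_a$ or
$F_a^T$, a block of $L_{\mathcal I}$ or $U_{\mathcal I}$, or the inverse of a
triangular block. She applies it to a vector by a product or a triangular solve,
so $\gamma=O(|\mathcal I|^2)$. The sum of $|\mathcal I|^2$ over the binary tree is
at most $2r^2$.

At each leaf she forms $L_{\mathcal I}U_{\mathcal I}$ and runs \textsc{Par} in
full. For all the leaves this costs
$O(\kappa b^\omega\log r)=O(r^\omega\log r/\kappa^{\omega-1})$. She does so before
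Step~1, with a seed drawn from $S^3$, and starts again if the seed is unsuitable.
By Proposition~\ref{prop:par}, a seed fails at some leaf with probability at most
$(r/b)\cdot10b^3/|S|\le1/2$. The expected number of trials is thus at most two.
\end{proof}

Two choices of $\kappa$ are of interest, both allowed for large $r$.
\begin{itemize}
\item For $\kappa=\log r$, the rounds and the communication are $O(\log^4r)$. The
overhead is $O((m+n)r+r^\omega/\log^{\omega-2}r)$, which is $o(mnr^{\omega-2})$ as
$r\to\infty$.
\item For $\kappa=(r^{\omega-2}\log r)^{1/(\omega-1)}$, the overhead is
$O((m+n)r)$. The rounds and the communication are
$\wt O(r^{(\omega-2)/(\omega-1)})$.
\end{itemize}

\subsection{Constant round certificates}

Fix an integer $k\ge4$ and take $\beta=\lceil r^{1/k}\rceil$. The padded rank is
$\beta^k\le2^kr$, and $\beta^4=O(r)$. In this subsection all implied constants may
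depend on $k$, except in the numbers of rounds, instructions and digits.

\begin{theorem}\label{th:const}
There is a constant $c_k$ such that the following holds whenever
$|S|\ge c_k\min(m,n)^4$. Protocol~\ref{pr:rpm} with the program \textsc{Par} and
direct scalar inversions certifies $\R_A$. It is perfectly complete, with
soundness error $O((m+n)/|S|)$. It has $O(k^3)$ rounds and $O(r)$ communication.
The Verifier spends one product by $A$ and $O(m+n)$ further operations. The
expected overhead is $O((m+n)r+r^{\omega+3/k})$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:par} with $d=k$. There are $O(k^2)$ instructions, each
reduced in $O(k)$ rounds. The operand of a power instruction is a batch of at most
$\beta^k$ matrices of order at most $\beta^k$. By Lemmas~\ref{lem:merge},
\ref{lem:instr} and~\ref{lem:pow}, each instruction therefore costs $O(r)$
communication and $O(r)$ Verifier operations, and adds $O(r/|S|)$ to the error.

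The advice consists of the seed and $\beta^k+\sum_{i<k}\beta^{i+1}=O(r)$ inverses.
All public arrays, including these inverses, are evaluated in $O(r)$ operations.

A trial seed costs the Prover $O(\beta^3r^\omega)=O(r^{\omega+3/k})$ operations. It
fails with probability at most $5\beta^{3k+1}/|S|\le1/2$. The reductions fit in the
same time bound. Proposition~\ref{prop:rpm} completes the proof.
\end{proof}

Suppose that matrices can be multiplied with some exponent $\omega'<\omega$, as
is the case for $\omega=3$ or $\omega=\log_27$. Using that algorithm inside
\textsc{Par}, with $k>3/(\omega-\omega')$, makes the overhead $o(mnr^{\omega-2})$.
Alternatively, slightly more communication lets the Prover avoid matrix
multiplication altogether after her elimination.

\begin{theorem}\label{th:det}
There is a constant $c_k$ such that, whenever $|S|\ge c_k\min(m,n)$, the matrix
$\R_A$ has a perfectly complete certificate with a deterministic Prover and
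soundness error $O((m+n)/|S|)$. It has $O(k^2)$ rounds and $O(r^{1+1/k})$
communication. The Verifier spends one product by $A$ and $O(m+n+r^{1+1/k})$
further operations. The overhead is $O((m+n)r+r^{2+3/k})$.
\end{theorem}

\begin{proof}
We use Protocol~\ref{pr:rpm} with the following factoring program. Put
$X^{(0)}=M$. For $l=1,\dots,k$, let $E_a$ be the diagonal projector on the indices
whose $l$-th most significant digit is $a$, and let $\Pi_a=E_0+\dots+E_{a-1}$.
Evaluate~\eqref{eq:step} on $X^{(l-1)}$, with one inverse instruction on a batch
of $\beta$ matrices. Call the results $W^{(l)}$ and $V^{(l)}$, and put
$X^{(l)}=W^{(l)}X^{(l-1)}V^{(l)}$. Return
\[
W=W^{(k)}\cdots W^{(1)},\qquad V=V^{(1)}\cdots V^{(k)}D,
\]
where the diagonal matrix $D$ is the advice.

Let $M=LU$, and let $L_l,U_l$ be the block diagonal parts of $L,U$ with blocks of
order $\beta^{k-l}$. Applying Lemma~\ref{lem:step} to each diagonal block shows,
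by induction on $l$, that
\[
Y_a=U_{l-1}^{-1}\Pi_aL_{l-1}^{-1},\quad W^{(l)}=L_lL_{l-1}^{-1},\quad
V^{(l)}=U_{l-1}^{-1}U_l,\quad X^{(l)}=L_lU_l .
\]
The products telescope. As $L_k=I$, we get $W=L^{-1}$, and the advice $D=U_k^{-1}$
gives $V=U^{-1}$.

The result of the inverse instruction is $(Y_a+I-\Pi_a)_a$. By the formulas above,
every array is a family of at most $\beta$ matrices, each of which the Prover
applies to a vector in $O(r^2)$ operations. The views used differ only in whether
$a$ is a batch, row or column digit. Hence $\gamma=O(\beta r^2)$ throughout.

There are $O(k)$ instructions, on arrays with $O(k)$ digits, and the public arrays
have $O(\beta r)$ nonzero entries. Lemma~\ref{lem:inv} with $N=\beta$ gives, for
each inverse instruction, $O(\beta r)$ communication and Verifier operations,
$O(\beta^3r^2)$ Prover operations and error $O(r/|S|)$.
Propositions~\ref{prop:prog} and~\ref{prop:rpm} give the rest.
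\end{proof}

\begin{remark}\label{rem:small}
If $\F$ is finite and too small, take for $S$ an extension of degree
$\nu=O(\log(m+n))$, large enough for the error before Step~4 to be at most $1/2$.
This does not change $\R_A$, and the elimination is still done over $\F$. The
other costs grow by a factor $O(\nu^2)$ at most. The product by $A$ can also stay
over $\F$. In Step~4, split each $x_i$ and $y_j$ into its $\nu$ coordinate vectors.
The Prover sends the resulting $6\nu\times6\nu$ matrix $C$ over $\F$, from which
the Verifier checks the $c_i$. He then draws $a,a'$ from $\F^{6\nu}$. A wrong
commitment is rejected with probability at least $\frac12(1-1/|\F|)^2$.
\end{remark}

\subsection{Rank and determinant}

For the rank or the determinant, the list of pivots is not part of the result and
would count as communication. We remove it with the preconditioner of Gabizon and
Raz~\cite{GR08}. Let $\mathsf M(n)=\wt O(n)$ be the cost of multiplying two
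polynomials of degree $n$.

\begin{corollary}\label{cor:det}
There is a constant $c$ such that, if $|S|\ge cn^5$, the rank and the determinant
of $A\in\F^{n\times n}$ have a perfectly complete certificate with soundness error
$O(n/|S|)$. It takes $O(\log^4n)$ rounds and $O(\log^4n)$ field elements in total.
The Verifier spends $\mu(A)+O(\mathsf M(n))$ operations. The Prover performs one LU
decomposition of an $n\times n$ matrix and $o(n^\omega)$ further operations in
expectation.
\end{corollary}

\begin{proof}
Let $\Gamma_x=(x^{ij})_{0\le i<n,\,1\le j\le n}$, and let $\Gamma_x^{(h)}$ be its
first $h$ columns. If $B$ is an $h\times n$ matrix of rank $h$, then
$\det(B\Gamma_x^{(h)})$ is a nonzero polynomial in $x$. Indeed, after row
operations the rows of $B$ are the coefficient vectors of polynomials $f_i$ of
degrees $d_1<\dots<d_h$. In $\det(f_i(x^j))$, only the diagonal term reaches the
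degree $\sum_jjd_j$.

Let $h\le r$. Applied to $h$ independent columns of $A$, this fact shows that
$(\Gamma_x^{(h)})^TA$ has rank $h$ over $\F(x)$. Applied again over $\F(x)$, it
shows that the leading minor of order $h$ of $A'=\Gamma_x^TA\Gamma_y$ is a nonzero
polynomial in $(x,y)$. Its degree is at most $2nh^2$. So for random $x,y\in S$,
with probability $1-O(1/n)$, both $\Gamma_x$ and $\Gamma_y$ are nonsingular and the
first $r$ leading principal minors of $A'$ are nonzero.

A product by $\Gamma_x$ or its transpose costs $O(\mathsf M(n))$, by the chirp
transform~\cite{Bl70}. The Prover thus forms $A'$ in
$O(n\mathsf M(n))=o(n^\omega)$ operations. She eliminates without pivoting, and
draws new $x,y$ if this fails. Her factors satisfy Lemma~\ref{lem:crit} with the
pivots $(1,1),\dots,(r,r)$, so she sends only $x$, $y$ and $r$. The Verifier
computes the Vandermonde determinants $\det\Gamma_x$ and $\det\Gamma_y$, in $O(n)$
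operations since the nodes are geometric, and checks that they are nonzero.
Theorem~\ref{th:polylog} for $A'$, with $\kappa=\Theta(\log r)$, then certifies the
rank. If $r<n$, the determinant is zero.

If $r=n$, the Prover also commits to $\det A'$, which equals $\det M$. Under
(a)--(c) the matrices $MV$ and $WM$ are triangular, and
\[
\det M=\det(MV)\det(WM)=\prod_p(MV)_{p,p}\,(WM)_{p,p}.
\]
The flipping procedure of Section~\ref{sec:macros} computes this product with
$O(\log n)$ more instructions. We make its difference with the committed value a
fifth output. The honest Prover already stores $MV=L$ and $WM=U$, so this costs her
$O(n^2)$ operations. The Verifier finally divides $\det A'$ by
$\det\Gamma_x\det\Gamma_y$.
\end{proof}

\end{document}
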